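# Optimal Collapse Thresholds for Radial Deep Gaussian Processes on Layered DAGs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep Gaussian process on a directed acyclic graph (DAG) may lose the distinction between two inputs as depth grows. For layered DAGs with a common radial kernel, $d$-dimensional nodes and indegree at most $k$, Perlino et al. proved contraction in mean square whenever a kernel gain $g$ is below one. We determine how far this criterion can be improved, uniformly over the graph. Its constant is optimal if and only if $d(k-1)\ge2$. Under that condition, the smallest gain at which some DAG of width $W$ avoids collapse is $1+(1+o(1))\varepsilon_W$ as $W\to\infty$. Here

$$\varepsilon_W=\frac{k-1}{(d(k-1)-2)\,W}$$

when $d(k-1)>2$, and $\varepsilon_W$ is an explicit multiple of $(\log W)/W$ when $d(k-1)=2$. The lower bound holds for every wiring, periodic or not, and a periodic regular DAG attains it. Under the same condition we also find the exact threshold when the width may grow at a given exponential rate.

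## 1 Introduction

Deep Gaussian processes (DGPs) model a function as a composition of random maps [2]. In scientific applications the composition often follows a sparse graph, with each quantity depending on a few others. Perlino, Hamelijnck, Johansen and Damoulas [1] formalised this as the DAG-DGP, which places an independent GP at each non-root node of a DAG. Like a chain, such a prior can *collapse*: the latent states of two different inputs merge with depth.

For chains, collapse was described in [3], and second-moment conditions for it were given in [4, 5]. Kozdoba and Mannor [6] showed that these conditions are not sharp and found the exact threshold for the squared-exponential kernel. For layered DAGs with radial kernels, [1] gives a condition on indegree that forces contraction and a condition on outdegree that lets contrasts survive. Neither comes with a converse.

A converse on DAGs raises a question that chains do not, because the degrees leave most of the graph unspecified. Edges can be arranged to average the fluctuations of many nodes or to concentrate them. We ask for the best that any arrangement can do with a given degree and width.

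Near collapse, the problem becomes one about products of sparse random matrices, or directed polymers. Cook and Derrida [7] predicted the large-width growth rate of randomly wired products by analogy with trees. Rigorous results cover particular graphs, including tori [8] and complete graphs [9]. Our question requires the finite-width correction to the growth rate, optimised over all sequences of wirings. To our knowledge this has not been determined before.

For layered DAGs whose nodes share one radial kernel, we make the following contributions:

- **A lower bound for every wiring.** If $d(k-1)\ge2$ and $W$ is large, every DAG of width $W$ and indegree at most $k$ collapses up to gain $1+(1-o(1))\varepsilon_W$. The same holds with outdegree in place of indegree.
- **A matching construction.** A periodic DAG with both degrees equal to $k$ avoids collapse from gain $1+(1+o(1))\varepsilon_W$ onwards. The constant in the indegree criterion of [1] is therefore optimal when $d(k-1)\ge2$, and we show that it is not optimal otherwise.
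- **The threshold for growing width.** For $d(k-1)\ge2$ we find the optimal gain for every exponential growth rate of the layers. This also gives the optimal joint degree criterion when the outdegree bound is a multiple of the indegree bound.

All proofs are in the appendices.

## 2 From Layered DAG-DGPs to Products of Random Matrices

**Setup.** A *layered DAG* has finite, non-empty layers $\mathcal A_0,\mathcal A_1,\dots$. Each $w\in\mathcal A_\ell$ with $\ell\ge1$ has a non-empty parent set $\mathrm{Pa}(w)\subseteq\mathcal A_{\ell-1}$. The *width* is $\sup_\ell|\mathcal A_\ell|$. The roots $\mathcal A_0$ carry deterministic inputs in $\mathbb R^d$.

**DAG-DGP prior.** We use the layered Laplace–radial model of [1, Assumption 1]. Each non-root node applies an independent centred GP to its concatenated parent states. The kernel is

$$K(u,u')=\tau^2\kappa(\|u-u'\|_2^2)\,I_d,\qquad \kappa(r)=\int_0^\infty e^{-sr}\,\nu(ds),$$

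where $\nu$ is a probability measure with mean $\mu_1\in(0,\infty)$. This includes the squared-exponential and rational-quadratic kernels. The function $\varphi(r)=2d\tau^2(1-\kappa(r))$ is bounded, increasing and concave, with $\varphi(0)=0$. Given a degree bound $k$, the *gain* is

$$g:=k\varphi'(0)=2d\tau^2k\mu_1 .$$

For a squared-exponential kernel with length-scale $\lambda$, this is $d\tau^2k/\lambda^2$.

**Collapse and persistence.** Fix two inputs that differ at some root. Let $\Delta_w$ be the difference of their states at $w$, and put $X_w=\|\Delta_w\|_2^2$. Given the earlier layers, the differences in one layer are independent centred isotropic Gaussians. In law, therefore,

$$X_w=\eta_w\,\varphi\Big(\sum_{p\in\mathrm{Pa}(w)}X_p\Big),\qquad \eta_w\overset{\text{iid}}{\sim}\chi^2_d/d. \tag{1}$$

As in [1], set $M_\ell=\max_{w\in\mathcal A_\ell}\|\Delta_w\|_2$ and $C_\ell=\max_{w\in\mathcal A_\ell}\mathbb EX_w$. The prior *collapses* if $M_\ell\to0$ almost surely. We call it *persistent* if $\sup_\ell\mathbb EM_\ell^{-s}<\infty$ for some $s>0$. By Fatou's lemma, persistence gives $\mathbb P(M_\ell\to0)=0$.

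The indegree criterion of [1, Sec. 4.2] says that $C_\ell\to0$ geometrically if $g<1$ and all indegrees are at most $k$.

**Wirings.** A *wiring* of size $W$ is a $W\times W$ matrix with exactly $k$ entries $1/k$ in each row and zeros elsewhere. Rows index children and columns index parents. A wiring is *regular* if each column also has $k$ non-zero entries. For wirings $P_1,\dots,P_n$, define

$$T_n=D_nP_n\cdots D_1P_1,\qquad Z_n=\mathbf 1^\top T_n\mathbf 1,$$

where the $D_\ell$ are diagonal with independent $\chi_d^2/d$ entries. The linearisation of (1) at zero over $n$ layers is $g^nT_n$.

## 3 On the Optimal Gain for Non-collapse in DAG-DGPs

### 3.1 Bounded width forces collapse beyond the indegree criterion

We call $d(k-1)>2$ the *generic case* and $d(k-1)=2$ the *boundary case*. With $\psi_0$ the digamma function, put $m=\psi_0(d/2+2)-\log(dk/2)$ and

$$\varepsilon_W=\begin{cases}\dfrac{k-1}{d(k-1)-2}\cdot\dfrac1W&\text{in the generic case},\\[2ex] \dfrac{k-1}{dkm}\cdot\dfrac{\log W}{W}&\text{in the boundary case}.\end{cases}$$

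The boundary case consists of $(d,k)=(1,3)$ and $(2,2)$, where the constants are about $2.24$ and $1.09$.

**Theorem 1 (Optimal threshold at bounded width).** *Let $d(k-1)\ge2$ and $\delta\in(0,1)$. The following hold for all $W\ge W_0(d,k,\delta)$.*

*(i) Consider any layered DAG of width at most $W$ in which all indegrees are at most $k$, or all outdegrees are at most $k$. If $g\le1+(1-\delta)\varepsilon_W$, then $M_\ell\to0$ exponentially fast, almost surely.*

*(ii) There is a periodic layered DAG of width at most $W$, with all outdegrees and all non-root indegrees equal to $k$, on which the prior is persistent for every kernel with $g\ge1+(1+\delta)\varepsilon_W$ and every pair of distinct inputs.*

Thus, as $\epsilon\downarrow0$, the least width that avoids collapse at gain $1+\epsilon$ is of order $1/\epsilon$ in the generic case and $\epsilon^{-1}\log(1/\epsilon)$ in the boundary case.

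For comparison, a fully connected DAG of width $W$ is a chain of dimension $dW$. For the squared-exponential kernel its critical gain is $1+(1+o(1))/(dW)$ by [6]. In the generic case, the best sparse DAG therefore has the threshold of a chain of dimension about

$$dW\Big(1-\frac{2}{d(k-1)}\Big).$$

In the boundary case this effective dimension falls to order $W/\log W$.

**Corollary 1 (Sharpness of the indegree criterion).** *Let $d,k\ge1$. If $d(k-1)\ge2$, then for every $g>1$ some layered DAG of bounded width and indegree $k$ has $\inf_\ell C_\ell>0$. If $d(k-1)\le1$, there is $g_0>1$ such that $C_\ell\to0$ on every layered DAG of indegree at most $k$ whenever $g<g_0$.*

Apart from indegree one, the only case in which the constant of [1] can be raised is that of scalar nodes with two parents.

### 3.2 Random wirings are asymptotically optimal

Every sequence of wirings has $\mathbb EZ_n=W$, so the first moment cannot distinguish between them. Theorem 1 rests on an estimate for $\mathbb E\log Z_n$.

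**Theorem 2 (Optimal growth rate).** *Let $d(k-1)\ge2$, $n=W^2$ and $W\to\infty$.*

*(i) Uniformly over all sequences of $n$ wirings of size $W$, $\ \mathbb E\log Z_n\le-(1-o(1))\,n\varepsilon_W$.*

*(ii) If $k$ divides $W$, some sequence of $n$ regular wirings has $\mathbb E\log Z_n\ge-(1+o(1))\,n\varepsilon_W$.*

Both parts involve the limit $R$ of a multiplicative cascade [10] on the $k$-ary tree with weights $\eta/k$. For (i), we show that the input to every node is at least as variable, in convex order, as it would be on the tree. The loss in $\mathbb E\log Z_n$ per layer is then at least about $\mathbb E[R^2;R\le W]/(dW)$.

For (ii), we attach an independent infinite tree to each node of the current layer. Advancing one layer then costs only the merging of these trees in groups of $k$. For random groups, the average cost matches the lower bound. The logarithm appears in the boundary case because $\mathbb ER^2$ is infinite there.

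### 3.3 Growing width lowers the threshold

When the layers grow, rare large contrasts can keep $M_\ell$ away from zero even though $C_\ell\to0$. Let $\zeta\sim\chi^2_{dk}/(dk)$, and for $\beta\ge1$ define

$$G(\beta)=\max_{\theta\ge1}\big(\beta\,\mathbb E\zeta^\theta\big)^{-1/\theta}.$$

**Theorem 3 (Optimal threshold at exponential width).** *Let $d(k-1)\ge2$ and $\beta\ge1$.*

*(i) If $g<G(\beta)$, the prior collapses on every layered DAG of indegree at most $k$ that has either $|\mathcal A_\ell|=O(\beta^\ell)$ or outdegree at most $\beta k$.*

*(ii) If $g>G(\beta)$, there is a layered DAG of indegree at most $k$ with $|\mathcal A_\ell|=O(\beta^\ell)$ on which $\mathbb P(M_\ell\to0)<1$ for all distinct inputs. If $\beta$ is an integer, it can be chosen with outdegree $\beta k$.*

Put $h=\mathbb E[\zeta\log\zeta]$. Then $G(\beta)=1/\beta$ exactly when $\log\beta\le h$. In that range our examples alternate the sparse layers of Theorem 1 with fully connected blocks of $k$ nodes. For larger $\beta$ they use fully connected blocks alone.

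For integer $\beta\ge2$ the proof works for all $d,k\ge1$ except $(dk,\beta)=(1,2)$. With $k=1$ it gives the threshold on a tree, in agreement with the classical speed of a branching random walk [16]. On the scalar ternary tree, for example, the outdegree condition of [1] requires $g>1.06$, while the threshold is about $0.353$.

## 4 Discussion

### 4.1 Relation to Earlier Methods

**Directed polymers.** Writing $-\log Z_n$ as an accumulated overlap, up to constant factors, is a standard device [11, 12]. Polymers have also been compared with cascades [13] and with one another in concave order [14]. Our comparison uses the fact that positive dependence increases a sum in convex order [15]. We combine these ideas with a truncation that preserves the leading constant for arbitrary wirings.

**Cascades.** The properties of $R$ in Appendix A are known [10, 21, 22, 23], as is the size-biasing argument for its tail. We give short proofs to fix the constants.

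### 4.2 Limitations and Open Problems

Our results concern two inputs under the prior, in layered graphs with a common kernel. They do not cover the input connections or intermediate observations studied in [1].

The width $W_0$ in Theorem 1 is not explicit, and the optimal wirings come from a probabilistic argument. We do not know whether a single wiring, repeated at every depth, attains the same constant. For an outdegree bound $b>k$ that is not a multiple of $k$, Theorem 3 only places the threshold between $G(b/k)$ and $G(\lfloor b/k\rfloor)$. For $(d,k)=(1,2)$ the cascade limit vanishes. That case belongs to the regime of fronts with selection [17], and we prove only Corollary 1 for it.

## A Preliminaries and standing notation

We assume $d(k-1)\ge2$ unless stated otherwise. Constants $c,C>0$ depend only on $d$ and $k$. We write $|x|$ for the $\ell^1$ norm and $\eta$ for a $\chi_d^2/d$ variable. It has mean $1$, variance $2/d$ and third central moment $8/d^2$. Also $\mathbb P(\eta<x)\le C\sqrt x$, so $\mathbb E\eta^{-1/4}<\infty$.

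### A.1 Results used without proof

- **Association** [18]. Bounded nondecreasing functions of finitely many independent variables are nonnegatively correlated.
- **Von Bahr–Esseen** [19]. For independent centred $\xi_i$ and $1\le p\le2$, $\ \mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$.
- **Goldie** [20, Thm. 4.1, with exponent one]. Let $A>0$ and $B\ge0$ satisfy $\mathbb EA=1$, $\mathbb E[A\log^+A]<\infty$ and $0<\mathbb EB<\infty$, with $\log A$ non-arithmetic. If $U\ge0$ is independent of $(A,B)$ and $U\overset d=AU+B$, then $x\,\mathbb P(U>x)\to\mathbb EB/\mathbb E[A\log A]$.
- **Cramér** [24]. Let $\xi_i$ be i.i.d., with log-moment generating function $\psi$ finite on a neighbourhood of $[0,\infty)$. If $x=\psi'(\theta)$ with $\theta>0$, then $\mathbb P(\sum_{i\le N}\xi_i\ge Nx)=e^{-N(\theta x-\psi(\theta))+o(N)}$.

### A.2 The cascade

Put independent weights $\eta/k$ on the edges of the rooted $k$-ary tree. Let $R_j$ be the sum, over paths of length $j$ from the root, of the product of the weights. Then $(R_j)$ is a martingale with $R_0=1$. Writing $R$ for its limit and using independent copies on the right,

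$$R_{j+1}\overset d=\frac1k\sum_{i=1}^k\eta_iR_j^{(i)},\qquad R\overset d=\frac1k\sum_{i=1}^k\eta_iR^{(i)}. \tag{2}$$

Let $\Lambda(t)=-\log\mathbb Ee^{-tR}$. To treat both cases together, set

$$(\sigma,v)=\begin{cases}\big(0,\ 2/(d(k-1)-2)\big)&\text{generic},\\ \big(1,\ (k-1)/(km)\big)&\text{boundary},\end{cases}\qquad L(u)=1+\sigma\log^+(1/u),\qquad L_W=L(1/W).$$

In both cases,

$$\varepsilon_W\sim\frac{(k-1)\,v\,L_W}{2W}. \tag{3}$$

**Lemma 1 (Cascade estimates).**

*(a) $\mathbb E|R-R_j|\le Ce^{-cj}$. In particular $\mathbb ER=1$.*

*(b) In the generic case, $\mathbb ER^2=1+v=d(k-1)/(d(k-1)-2)$. In the boundary case, $\mathbb E[R^2;R\le x]\sim v\log x$ as $x\to\infty$.*

*(c) $-\Lambda''(u)/L(u)\to v$ as $u\downarrow0$.*

*(d) $\Lambda(t)\ge c\log t-C$ for $t\ge1$. In particular $\mathbb E|\log R|<\infty$.*

*Proof.* (a) The Cauchy–Schwarz inequality, which is strict here, gives

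$$\gamma:=k\,\mathbb E(\eta/k)^{3/2}<\big((1+2/d)/k\big)^{1/2}\le1.$$

Given the first $j$ levels, $R_{j+1}-R_j$ is a weighted sum of independent copies of $R_1-1$. The von Bahr–Esseen inequality gives $\mathbb E|R_{j+1}-R_j|^{3/2}\le C\gamma^j$. Summing the increments proves (a).

(b) By (2), $\mathbb ER_{j+1}^2=k^{-1}(1+2/d)\,\mathbb ER_j^2+1-1/k$. In the generic case the martingale is therefore bounded in $L^2$, and $\mathbb ER^2$ is the fixed point of this recursion.

In the boundary case, let $\hat R$ and $\hat\eta$ be size-biased versions of $R$ and $\eta$. By (2) and symmetry,

$$\hat R\overset d=A\hat R+B,\qquad A=\hat\eta/k,\qquad B=\frac1k\sum_{i\ge2}\eta_iR^{(i)},$$

with $A,B,\hat R$ independent. Here $\mathbb EA=\mathbb E\eta^2/k=1$, $\ \mathbb EB=1-1/k$, and $\mathbb E[A\log A]=k^{-1}\mathbb E[\eta^2\log(\eta/k)]=m$. Goldie's theorem gives $\mathbb P(\hat R>x)\sim v/x$. Hence

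$$\mathbb E[R^2;R\le x]=\int_0^x\mathbb P(\hat R>t)\,dt-x\,\mathbb P(\hat R>x)\sim v\log x.$$

(c) The quantity $-\Lambda''(u)$ is the variance of $R$ under the law tilted by $e^{-uR}$. The tilted mean and the normalising constant both tend to $1$. The generic case follows by monotone convergence. In the boundary case, (b) and dominated convergence give

$$\mathbb E[R^2e^{-uR}]=\int_0^\infty e^{-s}\,\mathbb E[R^2;R\le s/u]\,ds\sim v\log(1/u).$$

(d) By (2), $\mathbb P(R=0)=\mathbb P(R=0)^k$. Since $\mathbb ER=1$, this probability is zero, so $\mathcal L(t):=\mathbb Ee^{-tR}\to0$ as $t\to\infty$. By (2) and $k\ge2$,

$$\mathcal L(t^2)\le\big(\mathcal L(t)+\mathbb P(\eta<k/t)\big)^2\le2\mathcal L(t)^2+C/t.$$

Thus $a(t)=4(\mathcal L(t)+t^{-1/4})$ satisfies $a(t^2)\le a(t)^2$ for all large $t$. Starting from a large $t_1$ with $a(t_1)\le1/2$, we obtain $\mathcal L(t_1^{2^j})\le2^{-2^j}$. Monotonicity gives $\mathcal L(t)\le Ct^{-c}$. ∎

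## B A bound for every wiring

This appendix proves Theorem 2(i). We first compare each node with the cascade, then bound the loss in one layer, and finally sum over layers.

### B.1 Comparison with the tree

Write $U\succeq V$ if $\mathbb Ef(U)\ge\mathbb Ef(V)$ for all convex $f$. It suffices to test smooth Lipschitz convex functions. The order is preserved by adding an independent variable, and by multiplying by an independent nonnegative one.

**Lemma 2 (The tree is least variable).** *Let $y\ge0$ be a deterministic vector and $u=P_{j+1}D_jP_j\cdots D_1P_1y$. Then $u_w\succeq(\mathbb Eu_w)R_j$ for every $w$.*

*Proof.* The case $j=0$ is trivial. For $j\ge1$, write $u_w=k^{-1}\sum_{i=1}^k\eta_iu_i'$. Here the $u_i'$ are coordinates of $P_jD_{j-1}\cdots P_1y$, and the $\eta_i$ are distinct entries of $D_j$.

Let $U$ be one summand and $V$ the sum of some others. Both are nondecreasing in the independent weights, so $\mathbb P(U>s,V>t)\ge\mathbb P(U>s)\,\mathbb P(V>t)$. For smooth convex $f$,

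$$f(U+V)-f(U)-f(V)+f(0)=\int_0^\infty\!\!\int_0^\infty\mathbf 1\{U>s,\,V>t\}\,f''(s+t)\,ds\,dt.$$

Replacing $U$ and $V$ by independent copies therefore cannot increase $\mathbb Ef(U+V)$. Applying this to one summand at a time, and then using the induction hypothesis, gives

$$u_w\succeq\frac1k\sum_{i=1}^k(\mathbb Eu_i')\,\eta_iR_{j-1}^{(i)},$$

with all variables on the right independent. The law of the right side is unchanged by cyclic permutations of the coefficients $\mathbb Eu_i'$. Averaging over these permutations and applying Jensen's inequality replaces each coefficient by their mean, $\mathbb Eu_w$. The claim follows from (2). ∎

### B.2 The loss in one layer

For a probability vector $p$ and $z\in[0,1]$, define

$$Q(p)=-\mathbb E\log\sum_wp_w\eta_w,\qquad q(z)=-\mathbb E\log(1-z+z\eta).$$

The function $q$ is convex, vanishes at zero and is positive elsewhere, so it is increasing. Conditioning on the weight at the largest coordinate of $p$ and using Jensen's inequality gives

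$$Q(p)\ge q(\|p\|_\infty). \tag{4}$$

Let $f_\alpha(x)=x^2$ for $0\le x\le\alpha$, and $f_\alpha(x)=2\alpha x-\alpha^2$ for $x>\alpha$. This function is convex, increasing and $2\alpha$-Lipschitz. It satisfies $f_\alpha(x)\le\min(x^2,2\alpha x)$, and $f_\alpha(x/r)\ge f_\alpha(x)/r^2$ for $r\ge1$.

**Lemma 3 (One-layer loss).** *For each $\epsilon\in(0,1)$ and all sufficiently small $\alpha$, every probability vector $p$, of any length, satisfies*

$$Q(p)\ge\frac{1-\epsilon}{d}\sum_wf_\alpha(p_w).$$

*Proof.* Apply $\log(1+x)\le x-x^2/2+x^3/3$ to $x=\sum_wp_w(\eta_w-1)$. This gives

$$Q(p)\ge d^{-1}\|p\|_2^2\,(1-3\|p\|_\infty),$$

which proves the claim when $\|p\|_\infty\le\epsilon/3$. Otherwise (4) gives $Q(p)\ge q(\epsilon/3)$, while $\sum_wf_\alpha(p_w)\le2\alpha$. It suffices to take $2\alpha\le q(\epsilon/3)$. ∎

### B.3 Proof of Theorem 2(i)

Fix the wirings and let $Y_\ell=T_\ell\mathbf 1$, with $Y_0=\mathbf 1$. Define probability row vectors backwards by $\pi_n=\mathbf 1^\top/W$ and $\pi_{\ell-1}=\pi_\ell P_\ell$. Then $S_\ell=\pi_\ell Y_\ell$ is a positive martingale with $S_0=1$ and $S_n=Z_n/W$. Moreover,

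$$\frac{S_\ell}{S_{\ell-1}}=\sum_wp_\ell(w)\,\eta_{\ell,w},\qquad p_\ell(w)=\frac{\pi_\ell(w)\,(P_\ell Y_{\ell-1})(w)}{S_{\ell-1}}.$$

The probability vector $p_\ell$ depends only on $D_1,\dots,D_{\ell-1}$. With $e_\ell=\mathbb EQ(p_\ell)\ge0$, it follows that

$$\mathbb E\log Z_n=\log W-\sum_{\ell=1}^ne_\ell. \tag{5}$$

Fix $\epsilon\in(0,1)$, and take $J=\lceil\log^2W\rceil$ and $\alpha=\log^{-3}W$. For $\ell>J$, put

$$x_w=\frac{\pi_\ell(w)\,(P_\ell Y_{\ell-1})(w)}{S_{\ell-J-1}},\qquad V=\sum_wx_w=\frac{S_{\ell-1}}{S_{\ell-J-1}}.$$

Then $p_\ell=x/V$. Condition on the first $\ell-J-1$ layers. The conditional means $\bar x_w$ sum to one, and Lemma 2 gives $x_w\succeq\bar x_wR_J$. Since $z\mapsto\mathbb Ef_\alpha(zR_J)$ is convex and there are $W$ coordinates,

$$\mathbb E\sum_wf_\alpha(x_w)\ge W\,\mathbb Ef_\alpha(R_J/W)=:H_W.$$

By Lemma 1(a) and (b),

$$H_W\ge W^{-1}\,\mathbb E[R^2;R\le\alpha W]-2\alpha\,\mathbb E|R-R_J|=(1+o(1))\,d\,\varepsilon_W. \tag{6}$$

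It remains to control the normalisation $V$. Treating the events $V\le1+\epsilon$ and $V>1+\epsilon$ separately gives

$$\sum_wf_\alpha(p_\ell(w))\ge(1+\epsilon)^{-2}\Big[\sum_wf_\alpha(x_w)-2\alpha V\,\mathbf 1\{V>1+\epsilon\}\Big].$$

There is a constant $K_\epsilon$ such that $V\,\mathbf 1\{V>1+\epsilon\}\le K_\epsilon(V-1-\log V)$. Because $\mathbb EV=1$,

$$\mathbb E(V-1-\log V)=\sum_{i=\ell-J}^{\ell-1}e_i.$$

For large $W$, Lemma 3 therefore gives

$$e_\ell\ge\frac{1-\epsilon}{d(1+\epsilon)^2}\,H_W-2\alpha K_\epsilon\sum_{i=\ell-J}^{\ell-1}e_i.$$

Summing over $J<\ell\le n$,

$$(1+2\alpha JK_\epsilon)\sum_{\ell=1}^ne_\ell\ge(n-J)\,\frac{1-\epsilon}{d(1+\epsilon)^2}\,H_W.$$

Now $\alpha J\to0$, $\ J=o(n)$ and $\log W=o(n\varepsilon_W)$. No error term depends on the wirings. Combining with (5) and (6), and letting $\epsilon\downarrow0$, completes the proof. ∎

## C Random block wirings

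This appendix proves Theorem 2(ii). Let $k$ divide $W$. A partition $\mathcal I$ of $\{1,\dots,W\}$ into blocks of size $k$ defines a regular wiring, which replaces each coordinate by the average over its block. We draw these partitions uniformly and independently across layers.

### C.1 A potential that changes only through merging

For a positive vector $y$ of any length, define

$$\Phi(y)=\mathbb E\log\sum_wy_wR^{(w)},$$

with independent copies $R^{(w)}$ of $R$. Jensen's inequality and Lemma 1 give

$$\log|y|-C\le\Phi(y)\le\log|y|. \tag{7}$$

Let $y^{\mathcal I}$ be the vector of block sums of $y$, and let $P$ be the wiring of $\mathcal I$. Applying (2) within each block gives the identity

$$\mathbb E_D\,\Phi(DPy)=\Phi(y^{\mathcal I}). \tag{8}$$

The expected decrease of $\Phi$ in one layer is therefore the *merging cost*

$$\Gamma(y)=\Phi(y)-\mathbb E_{\mathcal I}\Phi(y^{\mathcal I}),$$

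which depends only on $y/|y|$. To estimate it we use that $\Lambda$ is increasing and concave, with $\Lambda(0)=0$ and $\Lambda'(0)=1$. In particular $\Lambda$ is subadditive and $\Lambda(u)\le u$.

**Lemma 4 (Merging one block).** *For $u_1,\dots,u_k>0$,*

$$\sum_i\Lambda(u_i)-\Lambda\Big(\sum_iu_i\Big)\le K\sum_{i\ne j}\Lambda(u_i)\Lambda(u_j)L(u_i) \tag{9}$$

*with $K=C$. For each $\epsilon>0$ there is $u_0>0$ such that $K=(1+\epsilon)v/2$ is valid whenever $\sum_iu_i\le u_0$.*

*Proof.* Let $u_1$ be the largest term. If $u_1>1$, the left side is at most

$$\sum_{j\ge2}\Lambda(u_j)\le\Lambda(1)^{-1}\Lambda(u_1)\sum_{j\ge2}\Lambda(u_j),$$

which suffices because $L\ge1$.

Suppose $u_1\le1$. Put $s_j=u_1+\dots+u_{j-1}$, and let $K'$ be the supremum of $-\Lambda''/L$ on $(0,\sum_iu_i]$. The function $L$ is nonincreasing and $\int_0^sL\le s(L(s)+\sigma)$. Hence the left side of (9) equals

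$$\sum_{j\ge2}\int_0^{s_j}\!\!\int_0^{u_j}-\Lambda''(r+r')\,dr'\,dr\ \le\ \frac{K'}2\,\big(L(u_1)+\sigma\big)\sum_{i\ne j}u_iu_j.$$

By Lemma 1(c), $K'\le C$. Also $u_i\le\Lambda(u_i)/\Lambda(1)$ and $L(u_1)\le L(u_i)$, which proves the first claim. As $\sum_iu_i\to0$, we have $K'\to v$, $\ u_i/\Lambda(u_i)\to1$ and $\sigma/L(u_1)\to0$. This proves the second. ∎

**Lemma 5 (Merging cost).** *Every positive probability vector $y$ of length $W$ satisfies $\Gamma(y)\le C\varepsilon_W$. For each $\epsilon\in(0,1/2)$ there is $z_0\in(0,1)$ such that, for large $W$, $\ \Gamma(y)\le(1+C\epsilon)\,\varepsilon_W$ whenever $\|y\|_\infty\le z_0$.*

*Proof.* Put

$$A(t)=\sum_w\Lambda(ty_w),\qquad B(t)=\sum_{I\in\mathcal I}\Lambda(ty^{\mathcal I}_I).$$

Then $\Lambda(t)\le A(t)\le t$ and $A/k\le B\le A$. The formula $\log z=\int_0^\infty(e^{-t}-e^{-tz})\,dt/t$ gives

$$\Gamma(y)=\mathbb E_{\mathcal I}\int_0^\infty\big(e^{-B}-e^{-A}\big)\frac{dt}t\le\mathbb E_{\mathcal I}\int_0^\infty(A-B)\,e^{-B}\,\frac{dt}t. \tag{10}$$

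We have $L(u)\le L_W+\sigma\log^+(1/(Wu))$ and $u\log^+(1/(Wu))\le1/W$. Hence

$$\sum_w\Lambda(ty_w)L(ty_w)\le L_WA(t)+\sigma.$$

Two given indices share a block with probability $(k-1)/(W-1)$. Summing (9) over the blocks therefore gives

$$\mathbb E_{\mathcal I}(A-B)\le K\,\frac{k-1}{W-1}\,A\,(L_WA+\sigma). \tag{11}$$

First take $K=C$ and use $B\ge A/k$. By (3), the expected integrand in (10) is at most $C\varepsilon_WA(A+1)e^{-A/k}/t$. For $t\le1$ this is at most $C\varepsilon_W$, since $A\le t$. For $t\ge1$ it is at most

$$C\varepsilon_W\,e^{-\Lambda(t)/(2k)}/t\le C\varepsilon_W\,t^{-1-c},$$

by Lemma 1(d). This proves the first claim. It also provides $t_0\ge1$, depending on $\epsilon$ but not on $W$ or $y$, such that the range $t>t_0$ contributes at most $\epsilon\,\varepsilon_W$.

Now take $u_0<1$ from Lemma 4, small enough that $\Lambda(u)\ge(1-\epsilon)u$ on $[0,u_0]$. Set $z_0=u_0/(kt_0)$. If $\|y\|_\infty\le z_0$ and $t\le t_0$, then $B(t)\ge(1-\epsilon)t$ for every partition, and (11) holds with $K=(1+\epsilon)v/2$. The range $t\le t_0$ then contributes at most

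$$\frac{(1+\epsilon)v}2\cdot\frac{k-1}{W-1}\int_0^\infty(L_Wt+\sigma)\,e^{-(1-\epsilon)t}\,dt.$$

By (3) and $\sigma/L_W\to0$, this is at most $(1+C\epsilon)\varepsilon_W$ for large $W$. ∎

### C.2 Proof of Theorem 2(ii)

Expectations here include the random partitions. Let $Y_\ell=T_\ell\mathbf 1$ and $y_\ell=Y_\ell/|Y_\ell|$. By (7) and (8),

$$\mathbb E\log Z_n\ge\mathbb E\Phi(Y_n)\ge\log W-C-\sum_{\ell=0}^{n-1}\mathbb E\Gamma(y_\ell). \tag{12}$$

Regular wirings preserve $|\cdot|$ on nonnegative vectors, so we also have

$$\mathbb E\log Z_n=\log W-\sum_{\ell=0}^{n-1}\mathbb EQ(P_{\ell+1}y_\ell).$$

Fix $\epsilon$ and take $z_0$ from Lemma 5. Note that $\|P_{\ell+1}y_\ell\|_\infty\ge\|y_\ell\|_\infty/k$. Comparing the last two displays, and using (4) and the first bound of Lemma 5, gives

$$q(z_0/k)\sum_{\ell=0}^{n-1}\mathbb P(\|y_\ell\|_\infty>z_0)\le C+Cn\varepsilon_W=o(n).$$

The sharp bound of Lemma 5 thus applies at all but $o(n)$ layers in expectation. Each remaining layer costs at most $C\varepsilon_W$. Substituting in (12),

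$$\mathbb E\log Z_n\ge-(1+C\epsilon+o(1))\,n\varepsilon_W.$$

Since $\epsilon$ is arbitrary, the required bound holds on average over the partitions. Some deterministic sequence does at least as well as the average. ∎

## D From growth rates to the nonlinear prior

Write $X_\ell=(X_w)_{w\in\mathcal A_\ell}$. Concavity gives $\varphi(r)\le gr/k$ and $\varphi(r)\ge\varphi(1)\min(r,1)$.

### D.1 Proof of Theorem 1(i)

Pad each layer to $W$ coordinates with zeros. If indegrees are at most $k$, add edges until each node has exactly $k$ parents. For the resulting wirings, the original process (1) satisfies $X_\ell\le gD_\ell P_\ell X_{\ell-1}$ coordinatewise. Cutting the layers into stretches of length $n=W^2$ gives

$$|X_{jn}|\le g^{jn}\,|X_0|\prod_{i=1}^jZ^{(i)}, \tag{13}$$

where the $Z^{(i)}$ are independent and each has the law of $Z_n$ for some sequence of wirings.

If instead outdegrees are at most $k$, add edges until each node has exactly $k$ children. Then $X_\ell\le gD_\ell P_\ell^\top X_{\ell-1}$ for some wirings $P_\ell$. The vectors $U_\ell=P_{\ell+1}^\top X_\ell$ satisfy

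$$|U_\ell|=|X_\ell|,\qquad U_\ell\le g\,(D_\ell P_{\ell+1})^\top U_{\ell-1}.$$

A product of $n$ such matrices is the transpose of a matrix of the form $T_n$. Transposition preserves the sum of the entries, so (13) holds again.

The variables $\log Z^{(i)}$ have finitely many possible laws. Each is square integrable, because $Z_n$ has finite mean and is at least the weight of a single path. For large $W$, Theorem 2(i) and the strong law of large numbers give

$$\limsup_{j\to\infty}\frac{\log|X_{jn}|}{jn}\le\log g-(1-\delta/2)\,\varepsilon_W\le-\frac{\delta\varepsilon_W}2\qquad\text{a.s.}$$

Finally, $|X_\ell|\le g|X_{\ell-1}|\sum_w\eta_{\ell,w}$ and $\log^+\sum_w\eta_{\ell,w}=o(\ell)$ almost surely. This extends the decay to all depths. ∎

### D.2 Proof of Theorem 1(ii)

Replacing $W$ by $k\lfloor W/k\rfloor$ changes $\varepsilon_W$ by a factor $1+o(1)$, so we may assume that $k$ divides $W$. Let $\rho(T)$ denote the smallest entry of a matrix $T$.

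**Lemma 6 (Growth from every starting node).** *There is a sequence of $N\ge W^2$ regular wirings such that $\mathbb E\rho(T_N)^{-1/4}<\infty$ and*

$$\mathbb E\log\rho(T_N)\ge-(1+o(1))\,N\varepsilon_W.$$

*Proof.* The de Bruijn wiring gives $x\in\mathbb Z/W\mathbb Z$ the parents $kx,\dots,kx+k-1$. It is regular, and $n_0=\lceil\log_kW\rceil$ such layers connect every initial node to every final node. Let $U$ be their random matrix product. Choosing one path for each of the $W^2$ pairs gives

$$\mathbb E\rho(U)^{-1/4}\le W^2\big(k^{1/4}\,\mathbb E\eta^{-1/4}\big)^{n_0}.$$

By Jensen's inequality, $\mathbb E\log\rho(U)\ge-C\log W$.

Place $n_0$ de Bruijn layers before and after the sequence from Theorem 2(ii). The resulting product satisfies

$$\rho(U'T_nU)\ge\rho(U')\,Z_n\,\rho(U).$$

The logarithmic bound follows because $\log W=o(n\varepsilon_W)$. The negative moment is finite by the same choice of one path per pair. ∎

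Repeat this sequence periodically, and let $g\ge1+(1+\delta)\varepsilon_W$ with $W$ large. By Lemma 6 we can choose $g'<g$ such that $\xi=(g')^N\rho(T_N)$ has $\mathbb E\log\xi>0$. Choose $r_0>0$ such that $\varphi(r)\ge g'r/k$ on $[0,r_0]$.

Let $F$ be the random map given by (1) over one period. It is coordinatewise nondecreasing. Put

$$H=\prod_{\ell=1}^N\max\big(1,\ g\max_w\eta_{\ell,w}\big).$$

If $|x|\le r_0/H$, regularity implies that every layer in the period has total at most $r_0$. Every parent sum then lies in $[0,r_0]$, so $F(x)\ge(g')^NT_Nx$. Scaling down a general $x$ and using monotonicity gives

$$|F(x)|\ge\xi\,\min\big(|x|,\ r_0/H\big).$$

Since $\mathbb E\log\xi>0$, there is $s\in(0,1/8]$ with $\mathbb E\xi^{-s}<1$. By Cauchy–Schwarz, $\mathbb E(H/\xi)^s<\infty$. Different periods are independent, so

$$\mathbb E|X_{(j+1)N}|^{-s}\le\mathbb E\xi^{-s}\cdot\mathbb E|X_{jN}|^{-s}+r_0^{-s}\,\mathbb E(H/\xi)^s.$$

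Hence $\sup_j\mathbb E|X_{jN}|^{-s}<\infty$. As $M_\ell^2\ge|X_\ell|/W$, the same holds for $\mathbb EM_{jN}^{-2s}$. Every node has a child, so

$$M_{\ell+1}^2\ge\varphi(1)\,\min(M_\ell^2,1)\,\min_w\eta_{\ell+1,w}.$$

Applying this at most $N$ times gives $\sup_\ell\mathbb EM_\ell^{-2s}<\infty$. ∎

### D.3 Proof of Corollary 1

If $d(k-1)\ge2$ and $g>1$, apply Theorem 1(ii) with $W$ large. Then $C_\ell\ge W^{-1}\mathbb EM_\ell^2\ge W^{-1}(\mathbb EM_\ell^{-s})^{-2/s}$, which is bounded away from zero.

Now let $d(k-1)\le1$. The function $\theta\mapsto k^{1-\theta}\mathbb E\eta^\theta$ equals one at $\theta=1$, with derivative $\mathbb E[\eta\log\eta]-\log k$. This derivative is positive for $k=1$, and equals $\psi_0(3/2)>0$ for $(d,k)=(1,2)$. Hence there are $\theta\in(0,1)$ and $g_0>1$ with $g_0^\theta k^{1-\theta}\mathbb E\eta^\theta=1$.

Subadditivity of $x^\theta$ in (1) gives

$$\max_{w\in\mathcal A_\ell}\mathbb EX_w^\theta\le(g/g_0)^\theta\max_{p\in\mathcal A_{\ell-1}}\mathbb EX_p^\theta.$$

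For non-root $w$, (1) also gives $\mathbb EX_w\le(\sup\varphi)^{1-\theta}\,\mathbb EX_w^\theta/\mathbb E\eta^\theta$. Thus $C_\ell\to0$ when $g<g_0$. ∎

## E Growing width

Let $\psi(\theta)=\log\mathbb E\zeta^\theta$. This function is convex, with $\psi(1)=0$, $\ \psi'(1)=h>0$ and $\psi'(\theta)\to\infty$. The maximum defining $G$ is therefore attained, $G(1)=1$, and $G(\beta)<1$ for $\beta>1$.

### E.1 Proof of Theorem 3(i)

Choose $\theta\ge1$ with $\beta g^\theta\,\mathbb E\zeta^\theta<1$. For non-root $w$, put $U_w=k^{-1}\sum_{p\in\mathrm{Pa}(w)}X_p$, so that $X_w\le g\eta_wU_w$.

For $w$ at depth at least two, pad its parent set to $k$ terms, using $U_p=0$ and fresh weights $\eta_p$. Then $\bar\eta=k^{-1}\sum_p\eta_p$ has the law of $\zeta$. Jensen's inequality with weights proportional to $\eta_p$ gives

$$U_w^\theta\le g^\theta\,\bar\eta^{\,\theta-1}\,\frac1k\sum_p\eta_pU_p^\theta.$$

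The $U_p$ are independent of these weights, and $\mathbb E[\bar\eta^{\,\theta-1}\eta_p]=\mathbb E\zeta^\theta$ by symmetry. Hence

$$\mathbb EU_w^\theta\le g^\theta\,\mathbb E\zeta^\theta\cdot\frac1k\sum_{p\in\mathrm{Pa}(w)}\mathbb EU_p^\theta.$$

Under the width hypothesis, iterate this for the maximum over a layer. Under the outdegree hypothesis, iterate it for the sum over a layer. In both cases

$$\sum_{w\in\mathcal A_\ell}\mathbb EX_w^\theta=O\big((\beta g^\theta\,\mathbb E\zeta^\theta)^\ell\big).$$

This is summable in $\ell$, so $M_\ell\to0$ almost surely. ∎

### E.2 Proof of Theorem 3(ii)

The case $\beta=1$ follows from Theorem 1(ii). Let $\beta>1$, and choose $x>0$ with $G(\beta)<e^{-x}<g$. Then

$$\theta x-\psi(\theta)<\log\beta\qquad\text{for all }\theta\ge1. \tag{14}$$

A *dense layer* consists of $k$ nodes sharing the same $k$ parents. In the linear recursion $Y_w=\eta_wk^{-1}\sum_{p\in\mathrm{Pa}(w)}Y_p$, it multiplies the total by a copy of $\zeta$.

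A *module* is a finite layered DAG of indegree at most $k$, with $k$ input nodes and $k$ output nodes, whose first non-input layer is dense. It sees its input only through the total. Let $\Xi$ be the factor by which the linear recursion multiplies this total. We claim that some module, of some depth $N$, satisfies

$$\lfloor\beta^N\rfloor\;\mathbb P\big(\Xi\ge e^{Nx}\big)>1. \tag{15}$$

*Case $x\ge h$.* Use $N$ dense layers. We have $x=\psi'(\theta)$ for some $\theta\ge1$, so Cramér's theorem and (14) give (15) for large $N$.

*Case $x<h$.* By (14) at $\theta=1$, there is $\epsilon>0$ with $x+\epsilon<\log\beta$. By Lemma 6, fix a sequence of $N_0$ wirings with $\mathbb E\log\rho(T_{N_0})>-\epsilon N_0$. Build a module from one dense layer, then $j$ repetitions of this sequence, then $n_2$ dense layers, where

$$n_1=1+jN_0,\qquad n_2=\Big\lceil\frac{n_1(x+\epsilon)}{h-x}\Big\rceil,\qquad N=n_1+n_2.$$

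Enter and leave the middle part through any $k$ nodes, and delete all nodes that lie on no path from input to output.

By the law of large numbers, the first $n_1$ layers multiply the total by at least $e^{-\epsilon n_1}$, with probability tending to one as $j\to\infty$. Independently, by Cramér's theorem at $\theta=1$, the last $n_2$ layers multiply it by at least $e^{hn_2}$ with probability $e^{-hn_2+o(N)}$. The choice of $n_2$ gives

$$Nx\le hn_2-\epsilon n_1\le Nx+h.$$

Hence $\mathbb P(\Xi\ge e^{Nx})\ge e^{-N(x+\epsilon)-o(N)}$, and (15) holds for large $j$.

*Assembling the DAG.* Attach $\lfloor\beta^N\rfloor$ copies of the module to $k$ roots. Attach the same number to the output of each copy, and continue indefinitely. The layers have size $O(\beta^\ell)$.

Under (1), each copy maps its input total $t$ to an output total $F(t)$. The random function $F$ is nondecreasing, and $F(t)/t\to g^N\Xi$ as $t\downarrow0$. By (15), $ge^x>1$ and Fatou's lemma, there is $t\in(0,|X_0|]$ with

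$$\lfloor\beta^N\rfloor\;\mathbb P\big(F(t)\ge t\big)>1.$$

Keep a copy if it and all its ancestors satisfy $F(t)\ge t$. The kept copies form a supercritical Galton–Watson process, which survives with positive probability. On survival, monotonicity gives $M_{iN}^2\ge t/k$ for all $i$.

*Integer $\beta\ge2$.* By Jensen's inequality,

$$h<\log\mathbb E\zeta^2=\log\big(1+2/(dk)\big)\le\log\beta.$$

The last step holds for all $d,k\ge1$ except $(dk,\beta)=(1,2)$. Since $\psi(\theta)\ge h(\theta-1)$, it follows that $-\log G(\beta)>h$. We may therefore choose $x>h$ above.

Arrange blocks of $k$ nodes in a $\beta$-ary tree, and join each block completely to its child blocks. This DAG has indegree $k$, outdegree $\beta k$ and $k\beta^\ell$ nodes at depth $\ell$. Each of the $\beta^N$ branches of length $N$ below a block is a module of dense layers. Keep the endpoint of a branch if its starting block is kept and $F(t)\ge t$ along it. Different starting blocks use independent weights, so the kept blocks again form a Galton–Watson process, with mean offspring greater than one. The same conclusion follows. ∎
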